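# Zeroth Order Subgradient Estimators on Orthonormal Frames: Exact Frames and Sharp Probability Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study central differences along an orthonormal frame of $\mathbb R^n$ for nonsmooth functions. We show that some frame always returns an exact subgradient: a Goldstein subgradient at granularity $\delta>0$, and a Clarke subgradient in the limit $\delta=0$. The latter was known only for $n\le2$. In particular, every convex body contains the center of one of its circumscribed boxes. At $\delta=0$, any three functions have a common exact frame, and in every dimension $n\ge3$ there are four that do not. We also determine the worst-case probability that a uniformly random frame has relative error at most $\varepsilon$. At $\delta=0$ it lies between $(c\varepsilon)^{n-2}$ and $(C\varepsilon)^{n-2}$, where $c$ and $C$ are absolute constants. For $\delta>0$ the exponent is $n-1$.

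## 1 Introduction

In one variable, the mean value theorem says that a central difference is a true derivative at some nearby point. In several variables, a vector assembled from central differences may be far from every gradient. For $f(y)=\max_i y_i$ at the origin, the coordinate directions give $(\frac12,\dots,\frac12)$ at every granularity, whereas the entries of every subgradient sum to one.

Feng and Wang (2023) replace the coordinate directions by $k$ orthonormal directions drawn uniformly from the Stiefel manifold. For a full frame $V=[v_1,\dots,v_n]\in O(n)$, their estimator of the gradient of $f$ at $x$ is

$$
G(V)=\sum_{i=1}^n d(v_i)\,v_i,\qquad d(v)=\frac{f(x+\delta v)-f(x-\delta v)}{2\delta}.\tag{1}
$$

For smooth $f$, they prove that its variance is $O(\delta^4)$, so all but a few frames give nearly the same answer. At a kink this fails, however small $\delta$ is. The *mean* of $G(V)$ is still a subgradient. We ask about a single frame: *is $G(V)$ itself a subgradient for some $V$, and how likely is a random frame to come close?*

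We allow $\delta=0$, where $d(v)$ is the limit of the quotient in (1). Let $K$ be the Clarke subdifferential if $\delta=0$, and the Goldstein subdifferential if $\delta>0$ (see Definition 1). Call $V$ *exact* if $G(V)\in K$. We prove that exact frames always exist, with no convexity assumption. The table lists our quantitative results, each with matching upper and lower bounds.

| | $\delta=0$, $n\ge3$ | $\delta>0$, $n\ge2$ |
|---|---|---|
| Parameters in a family of frames that always contains an exact one (Theorem 1, Corollary 1) | $n-2$ | $n-1$ |
| Functions that always have a common exact frame (Theorem 2) | $3$ | $1$ |
| Worst-case probability that $\operatorname{dist}(G(V),K)\le\varepsilon\operatorname{diam}K$ (Theorem 3) | $(\Theta(\varepsilon))^{n-2}$ | $(\Theta(\varepsilon))^{n-1}$ |

The constants in the last row do not depend on $n$.

**Boxes around Convex Bodies**

Let $f$ be the support function of a compact convex set, and take $x=0$ and $\delta=0$. Then $K$ is that set, and $G(V)$ is the center of its circumscribed box with edge directions $v_1,\dots,v_n$. Our results therefore have the following geometric form.

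*Every nonempty compact convex set in $\mathbb R^n$ contains the center of a circumscribed box, and one edge direction of the box may be prescribed. Any three such sets have parallel circumscribed boxes, each centered in its set. For every $n\ge3$, this fails for some four sets.*

**A Mean Value Theorem**

For convex $f$ and $\delta>0$, no convex hull is needed. Some frame satisfies $G(V)\in\partial f(x+\tau v_1)$ with $|\tau|\le\delta$. Thus all $n$ central differences are reproduced by one subgradient at one point.

### Related Works

The closest result is due to Khan and Yuan (2020). They prove that for $n=2$ and $\delta=0$ the estimator (1) is a Clarke subgradient. They deduce that a compact convex planar set contains the center of its bounding box, and they show that both statements fail for the coordinate frame in higher dimensions. Their theorem is the case $n-2=0$ of the first row of the table, and its planar inequality is our starting point (Proposition 1(b)).

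Earlier guarantees in higher dimensions concern the mean. For $\delta>0$ the mean of (1) is the gradient of a ball average of $f$ (Flaxman et al., 2005), which is a Goldstein subgradient (Lin et al., 2022). Rando et al. (2023) analyze nonsmooth optimization with orthogonal directions through this smoothing. Bobkov and Götze (2025) discuss subgradients of convex functions constructed by averaging.

Topological existence theorems for orthonormal frames go back to the circumscribed cubes of Kakutani (1942) and Yamabe and Yujobô (1950), and to Rattray (1954); see also Blagojević and Karasev (2012). The cube theorems control the widths of a box, but not the position of its center.

Our probability lower bound is in the spirit of the waist inequalities of Gromov (2003). Its proof uses a grid deformation in the manner of Federer and Fleming (1960), together with a Jacobian estimate that removes all dependence on $n$ from the constant.

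## 2 Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. When $\delta=0$, we also assume that the one-sided derivatives $f'(x;v)$ exist, as they do for convex $f$. Then $d(v)=\frac12(f'(x;v)-f'(x;-v))$. The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive absolute constants whose values may change.

**Definition 1.** Let $\partial f$ be the Clarke subdifferential. Set

$$
K=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad
s=\begin{cases}2,&\delta=0,\\1,&\delta>0,\end{cases}\qquad m=n-s .
$$

A frame $V$ is *$\varepsilon$-exact* if $\operatorname{dist}(G(V),K)\le\varepsilon\operatorname{diam}K$.

The set $K$ is compact and convex. Write $h(u)=\max_{\xi\in K}\langle\xi,u\rangle$ and $\operatorname{res}(y)=y-\operatorname{proj}_K(y)$. The map $\operatorname{res}$ is $1$-Lipschitz, and

$$
\langle y-\xi,\operatorname{res}(y)\rangle\ge\|\operatorname{res}(y)\|^2\qquad\text{for all }\xi\in K.\tag{2}
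$$

Since $d$ is odd, $G(V)$ does not depend on the signs of the columns of $V$.

**Proposition 1.**

(a) For unit vectors $v,w$, we have $d(v)-d(w)\le h(v-w)$.

(b) If $u$ is a linear combination of $s$ columns of $V$, then $\langle G(V),u\rangle\le h(u)$.

(c) If $\operatorname{res}(G(V))$ is a linear combination of $s$ columns of $V$, then $V$ is exact.

(d) If $V$ is exact, $V'\in O(n)$ and $\|V'-V\|_F\le\varepsilon$, then $V'$ is $\varepsilon$-exact.

By (c), every frame is exact when $n\le s$. From now on we assume $n>s$, so that $m\ge1$ and $n\le3m$.

The only topological fact we need is the standard invariance of the number of zeros modulo two.

**Proposition 2.** Consider a smooth vector bundle over a compact manifold without boundary, whose rank equals the dimension of the manifold. Suppose that some smooth section has exactly one zero, and that this zero is nondegenerate. Then every continuous section has a zero.

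Both propositions are proved in the Appendix.

## 3 Subgradient Estimation with Chosen Frames

We look for exact frames among those obtained from a given frame by one sweep of $m$ plane rotations.

> **Algorithm 1** (Sweep)
>
> **Input:** a frame $Q=[q_1,\dots,q_n]$ and angles $\theta=(\theta_{s+1},\dots,\theta_n)$.
>
> 1. Set $r_n=q_n$.
> 2. For $a=n,n-1,\dots,s+1$, set
> $$v_a=\cos\theta_a\,r_a+\sin\theta_a\,q_{a-1},\qquad r_{a-1}=-\sin\theta_a\,r_a+\cos\theta_a\,q_{a-1}.$$
> 3. Set $v_s=r_s$. If $s=2$, set $v_1=q_1$.
>
> **Output:** $V(Q,\theta)=[v_1,\dots,v_n]$.

Let $M_Q$ be the set of outputs, taken modulo the signs of the columns. Each step chooses a line in a plane determined by the earlier steps. Hence $M_Q$ is a tower of $m$ circle bundles, and is a compact $m$-manifold without boundary. Put $P=\operatorname{span}(v_1,\dots,v_s)$. The spaces $P^\perp$ form a vector bundle of rank $m$ over $M_Q$.

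**Lemma 1.** Every continuous section of $P^\perp$ over $M_Q$ has a zero.

*Proof.* For $a\ge s$, the projection of $v_s$ onto $\operatorname{span}(q_a,\dots,q_n)$ is a multiple of $r_a$. Where $\langle v_s,q_n\rangle\ne0$, the line $\mathbb Rv_s$ therefore determines all the lines $\mathbb Rr_a$ and $\mathbb Rv_a$ smoothly. Moreover, every line in $\operatorname{span}(q_s,\dots,q_n)$ that is not orthogonal to $q_n$ occurs as $\mathbb Rv_s$. So $\mathbb Rv_s$ is a chart on this part of $M_Q$.

The projection of $q_n$ onto $P^\perp$ is $q_n-\langle q_n,v_s\rangle v_s$. It vanishes only when $v_s=\pm q_n$, and in the chart this is a single nondegenerate zero. Proposition 2 applies. ∎

### 3.1 One Function

**Theorem 1.** Fix any $Q\in O(n)$.

(a) Some frame $V(Q,\theta)$ is exact.

(b) If $f$ is convex and $\delta>0$, then some $V=V(Q,\theta)$ satisfies $G(V)\in\partial f(x+\tau v_1)$ with $|\tau|\le\delta$.

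When $\delta=0$, the sweep does not move $q_1$, so one direction of the exact frame may be prescribed.

*Proof.* (a) The projection of $\operatorname{res}(G(V))$ onto $P^\perp$ is a continuous section over $M_Q$. It has a zero by Lemma 1, and the frame at that zero is exact by Proposition 1(c).

(b) For $\kappa>0$, let $u(V)$ minimize

$$
F(y)=f(x+y)+\kappa\|y\|^2-\langle G(V),y\rangle\qquad\text{over }\|y\|\le\delta .
$$

The minimizer is unique and depends continuously on $G(V)$. By Lemma 1 with $s=1$, some frame has $u(V)=\tau v_1$. By (1), $F(\delta v_1)=F(-\delta v_1)$, so strict convexity forces $|\tau|<\delta$. The minimizer is thus interior, and $G(V)-2\kappa\tau v_1\in\partial f(x+\tau v_1)$. Let $\kappa\to0$ along a sequence on which $(V,\tau)$ converges. The claim follows because $\partial f$ has a closed graph. ∎

### 3.2 Several Functions

**Theorem 2.**

(a) For $\delta=0$, any three functions have a common exact frame.

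(b) For $\delta=0$ and every $n\ge3$, there are four convex functions with no common exact frame.

(c) For $\delta>0$ and every $n\ge2$, there are two convex functions with no common exact frame.

*Proof of (a).* Work on the manifold of all frames modulo column signs, which has dimension $\binom n2$. For vectors $u_1,u_2,u_3$ depending continuously on the frame, consider the conditions

$$
u_1,u_2\in\operatorname{span}(v_1,v_2),\qquad u_3\in\operatorname{span}(v_1,v_3),\qquad e_j\in\operatorname{span}(v_1,\dots,v_j)\quad(4\le j\le n).
$$

Projecting each vector onto the orthogonal complement of its span gives a section of a bundle of rank

$$
3(n-2)+\sum_{j=4}^n(n-j)=\binom n2 .
$$

For the constant choice $(u_1,u_2,u_3)=(e_1,e_2,e_1+e_3)$, the only zero is the coordinate frame. Writing $V=\exp X$ with $X$ skew-symmetric, the linearized equations there are

$$
X_{1l}=X_{2l}=0\ \ (l\ge3),\qquad X_{1l}+X_{3l}=0\ \ (l\ne1,3),\qquad X_{jl}=0\ \ (4\le j<l).
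$$

They force $X=0$, so the zero is nondegenerate. By Proposition 2, the conditions can be met for every continuous choice of $u_1,u_2,u_3$. Take $u_j$ to be $\operatorname{res}(G(V))$ for the $j$-th function, and apply Proposition 1(c). ∎

*Proof of (b).* The four functions will depend on four slightly different planar projections. Identify $\mathbb R^2$ with $\mathbb C$. For $z\ne0$, put $\operatorname{dir}(z)=z/\bar z$, which records the real line through $z$. For $j=1,\dots,4$, define

$$
\chi_j(z)=9|z|+\frac{\operatorname{Im}(e^{-\mathrm ij}z^3)}{|z|^2},\qquad\chi_j(0)=0,\qquad\omega_j=e^{2\mathrm ij}.
$$

Each $\chi_j$ is positively homogeneous. It is convex because its restriction $\beta$ to the unit circle satisfies $\beta+\beta''\ge1$. The numbers $\omega_j^2$ are distinct.

Choose $b_1,\dots,b_4\in\mathbb C$ with the following properties.

1. No three of them are collinear.
2. There are no $z\in\mathbb C$ and $|w|=1$ such that, for every $j$, either $b_j=z$ or $\operatorname{dir}(z-b_j)\in\{w,-w,-\omega_jw^{-2}\}$.

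Almost every choice works. Indeed, the quadruples violating property 2 are covered by finitely many smooth families with $3+4=7$ real parameters, inside $\mathbb C^4=\mathbb R^8$.

Write the first three coordinates of $y\in\mathbb R^n$ as $(\zeta,t)\in\mathbb C\times\mathbb R$. For $\eta>0$, set

$$
L_j(\zeta,t)=\zeta-\eta b_jt,\qquad f_j(y)=\chi_j(L_j(\zeta,t)),\qquad x=0 .
$$

Suppose that common exact frames exist along a sequence $\eta\to0$. Let $\bar v_l=(\zeta_l,t_l)$ be the first three coordinates of $v_l$. Since the rows of $V$ are orthonormal, the $\bar v_l$ span $\mathbb R^3$, and

$$
\sum_l|\zeta_l|^2=2,\qquad\sum_l\zeta_l^2=0.\tag{3}
$$

Exactness for $f_j$ gives $p_j\in\partial\chi_j(0)$ such that the odd part of $\chi_j$ equals $\operatorname{Re}(\overline{p_j}z)$ at every $z=L_j\bar v_l$. For $z\ne0$, multiply this equation by $2\mathrm ie^{\mathrm ij}|z|^2/\bar z^3$. We find that $\operatorname{dir}(z)$ is a root of the cubic

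$$
X^3-\mathrm ie^{\mathrm ij}(\overline{p_j}X^2+p_jX)-\omega_j.\tag{4}
$$

Pass to a subsequence on which the frames and the $p_j$ converge. If $\zeta_l$ has a nonzero limit, the direction of that limit is a root of all four limiting cubics. These monic cubics are distinct, so they have at most two common roots. Since $\zeta^2=|\zeta|^2\operatorname{dir}(\zeta)$, (3) shows that there are exactly two, of the form $w$ and $-w$. The $j$-th limiting cubic therefore has the roots

$$
w,\quad-w,\quad-\omega_jw^{-2}.
$$

A repeated root requires $\omega_j^2=w^6$. Hence at least three of the limiting cubics have simple roots.

After passing to a further subsequence, discard the indices with $\bar v_l=0$, and assume that each remaining ratio $\zeta_l/(\eta t_l)$ converges in $\mathbb C\cup\{\infty\}$. A finite limit $z$ would contradict property 2, because $L_j\bar v_l$ is a nonzero real multiple of $\zeta_l/(\eta t_l)-b_j$. So all these limits are infinite, and $L_j\bar v_l=\zeta_l(1+o(1))$. Along a subsequence, the four directions $\operatorname{dir}(L_j\bar v_l)$ then have a common limit, which must be $w$ or $-w$. This divides the vectors $\bar v_l$ into two classes.

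Suppose that the $j$-th limiting cubic has simple roots. For small $\eta$, (4) has just one root near $w$ and one near $-w$. So $L_j$ maps each class into a real line, and each class lies in a plane containing the kernel vector $(\eta b_j,1)$. By property 1, any three of these kernel vectors are linearly independent. The three planes containing a given class therefore cannot coincide, and the class spans at most a line. The two classes together cannot span $\mathbb R^3$, a contradiction. ∎

*Proof of (c).* Take unit vectors $u_1,u_2$ with $\langle u_1,u_2\rangle^2$ irrational. Let $f_j(y)=(\delta+\langle u_j,y\rangle)^4$ and $x=0$. For $f_j$ we have $K\subset\mathbb Ru_j$ and $d(v_l)=4\delta^3(t_l+t_l^3)$, where $t_l=\langle u_j,v_l\rangle$. Exactness gives $t_l+t_l^3=\lambda t_l$ for some $\lambda$ and all $l$, so the nonzero $t_l$ have equal absolute values. In a common exact frame, both $u_j$ would be normalized vectors with entries in $\{0,\pm1\}$. Then $\langle u_1,u_2\rangle^2$ would be rational. ∎

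## 4 Subgradient Estimation with Random Frames

We now return to Stiefel sampling.

**Theorem 3.** Let $V$ be uniform on $O(n)$, and let $0<\varepsilon\le1$.

(a) For every $f$, we have $\Pr(V\text{ is }\varepsilon\text{-exact})\ge(c\varepsilon)^{n-s}$.

(b) For some convex $f$, we have $\Pr(V\text{ is }\varepsilon\text{-exact})\le(C\varepsilon)^{n-s}$. Moreover, for some convex $f$, the frame $V$ is almost surely not exact.

### 4.1 Lower Bound on the Probability

Taking a small ball of angles around the exact frame of Theorem 1 gives only $(c\varepsilon/\sqrt n)^m$. We remove the factor $\sqrt n$ in two steps. Lemma 2 shows that the $\varepsilon$-exact part of every sweep has a large image under $V\mapsto(G(V),v_s)$. Lemma 3 shows that this map shrinks volume on average.

If $K$ is a point, Proposition 1(b) shows that every frame is exact. We may therefore normalize $\operatorname{diam}K=1$. For fixed $Q$, define on the torus $(\mathbb R/2\pi\mathbb Z)^m$

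$$
\Gamma(\theta)=(G(V),v_s)\in\mathbb R^{2n},\qquad A=\{\theta: V\text{ is }\varepsilon\text{-exact}\},\qquad\text{where }V=V(Q,\theta).
$$

By Proposition 1(a), $\Gamma$ is Lipschitz and $A$ is compact. Write $\partial_a=\partial/\partial\theta_a$.

**Lemma 2.** For every $Q$,

$$
\int_A\prod_{a=s+1}^n\|\partial_a\Gamma\|\,d\theta\ \ge\ 2^{-n}\Big(\frac{\varepsilon}{10\sqrt n}\Big)^m .
$$

*Proof.* Suppose not. Put $\eta=\varepsilon/10$ and $b=\eta/\sqrt n$.

*Choosing a grid.* Draw $\sigma_1,\dots,\sigma_{2n}$ independently and uniformly from $(0,b)$. Let $\Lambda_j=\{\pm(\sigma_j+lb):l=0,1,\dots\}$. For a set $S$ of $m$ coordinates, the area formula gives

$$
\mathbb E\,\#\{\theta\in A:\Gamma_j(\theta)\in\Lambda_j\text{ for all }j\in S\}=b^{-m}\int_A|\det D\Gamma_S|\,d\theta .
$$

The Cauchy–Binet formula and Hadamard's inequality give

$$
\sum_S|\det D\Gamma_S|\le\binom{2n}m^{1/2}\prod_a\|\partial_a\Gamma\|\le2^n\prod_a\|\partial_a\Gamma\| .
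$$

So the expected counts sum to less than one, and we can fix a grid for which they all vanish. By compactness, there is $\kappa>0$ such that at each $\theta\in A$, at most $m-1$ of the coordinates $\Gamma_j(\theta)$ lie within $\kappa$ of $\Lambda_j$.

*Rounding.* Choose odd continuous functions $\varphi_j$ with $|\varphi_j(t)-t|\le b$ that are locally constant outside the $\kappa$-neighborhood of $\Lambda_j$. For example, round to the midpoint of the grid cell, and interpolate linearly near the grid points. Apply them to $\Gamma$ coordinatewise, and call the result $(\widetilde G,\tilde v)$. Then

$$
\|\widetilde G-G\|\le\eta,\qquad\|\tilde v-v_s\|\le\eta .
$$

Let $\widetilde P$ be the span obtained from $P$ by replacing $v_s$ with $\tilde v$. It is complementary to $P^\perp$. Since the $\varphi_j$ are odd, both $\widetilde G$ and $\widetilde P$ are well defined and continuous on $M_Q$.

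For $\theta\in A$, the pair $(\widetilde G,\tilde v)$ lies in a finite union of affine subspaces of dimension $m-1$. The set

$$
\mathcal N=\bigcup_{\theta\in A}\big(\operatorname{res}(\widetilde G)+\widetilde P\big)\subset\mathbb R^n
$$

is thus covered by finitely many locally Lipschitz images of $\mathbb R^{m-1+s}=\mathbb R^{n-1}$. It has measure zero.

Take $z\notin\mathcal N$, and project $\operatorname{res}(\widetilde G)-z$ onto $P^\perp$ along $\widetilde P$. By Lemma 1 this section has a zero. By the definition of $\mathcal N$, the zero lies outside $A$. Letting $z\to0$ outside $\mathcal N$ and taking a limit point, we obtain a frame with

$$
\operatorname{dist}(G,K)\ge\varepsilon,\qquad\operatorname{res}(\widetilde G)\in\widetilde P .
$$

*The contradiction.* At this frame, $t:=\|\operatorname{res}(\widetilde G)\|\ge9\eta$. Let $u=\operatorname{res}(\widetilde G)/t$, and let $u'$ be its orthogonal projection onto $P$. Pairing $u$ with $v_s$ shows that the coefficient of $\tilde v$ in $u$ has absolute value at most $1/(1-\eta)\le2$. Hence $\|u-u'\|\le2\eta$. By Proposition 1(b), some $\xi\in K$ satisfies $\langle G-\xi,u'\rangle\le0$. Using (2) and $\|\widetilde G-\xi\|\le t+1$, we get

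$$
t\le\langle\widetilde G-\xi,u-u'\rangle+\langle\widetilde G-\xi,u'\rangle\le2\eta(t+1)+\eta .
$$

Since $\eta\le1/10$, this gives $t<4\eta$, a contradiction. ∎

**Lemma 3.** Let $W$ be an $n\times n$ matrix whose rows have norm at most $2$. Let $\pi$ be a uniform permutation of $\{s+1,\dots,n\}$, and let the $\theta_a$ be uniform angles, all independent. Put $y_s=e_s$. For $a>s$, define $y_a$ and $N_a\ge0$ by

$$
\begin{aligned}
y_a&=\cos\theta_a\,e_{\pi(a)}-\sin\theta_a\,y_{a-1},\\
N_a^2&=(Wy_{a-1})_{\pi(a)}^2+\sum_jW_{j,\pi(a)}^2\,(y_{a-1})_j^2+(y_{a-1})_s^2 .
\end{aligned}
$$

Then $\mathbb E\prod_{a>s}N_a\le(C/\sqrt n)^m$.

*Proof.* Let $\Phi(y)=\|Wy\|^2+n\langle y,e_s\rangle^2$. This is a nonnegative quadratic form with trace at most $5n$.

Condition on the steps before $a$. Then $y_{a-1}$ is a fixed unit vector, and $\pi(a)$ is uniform on $n-a+1$ labels. The sum of $N_a^2$ over these labels is at most $4+\Phi(y_{a-1})$. Therefore

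$$
\mathbb E_{\pi(a)}N_a\le\Big(\frac{4+\Phi(y_{a-1})}{n-a+1}\Big)^{1/2}.\tag{5}
$$

Now condition on $\pi(a)$ as well. This fixes $N_a$, and $y_a$ is uniform on the unit circle of the plane with orthonormal basis $y_{a-1},e_{\pi(a)}$. On that plane, $\Phi$ has trace $T=\Phi(y_{a-1})+\Phi(e_{\pi(a)})$. In an eigenbasis, $\Phi(y_a)$ is a convex combination of $T\cos^2\alpha$ and $T\sin^2\alpha$, with $\alpha$ uniform. By convexity of the exponential,

$$
\mathbb E_{\theta_a}e^{\Phi(y_a)}\le e^T\,\mathbb Ee^{-T\sin^2\alpha}\le\frac{Ce^T}{\sqrt{4+T}}\le\frac{Ce^T}{\sqrt{4+\Phi(y_{a-1})}}.\tag{6}
$$

The denominator in (6) cancels the numerator in (5). To use this, set

$$
X_a=e^{\Phi(y_a)}\prod_{l=s+1}^aN_l\,e^{-\Phi(e_{\pi(l)})}.
$$

Then $X_s=e^{\Phi(e_s)}$ and $\mathbb EX_a\le C(n-a+1)^{-1/2}\,\mathbb EX_{a-1}$. The sum $\sum_{l>s}\Phi(e_{\pi(l)})$ does not depend on $\pi$, so

$$
\mathbb E\prod_aN_a\le\frac{C^me^{5n}}{\sqrt{m!}}.
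$$

The claim follows from $n\le3m$ and $m!\ge(m/e)^m$. ∎

*Proof of Theorem 3(a).* Draw $Q$ and $\theta$ independently and uniformly. Since $V(Q,\theta)=Q\,V(I,\theta)$, the frame $V=V(Q,\theta)$ is uniform and independent of $\theta$. Almost surely, the Lipschitz function $d$ on the sphere is differentiable at every $v_j$. Write $d'(v;w)$ for its derivative at $v$ in a tangent direction $w$, and set

$$
W_{jj}=0,\qquad W_{jl}=d'(v_j;v_l)-\langle G(V),v_l\rangle\quad(l\ne j).
$$

Proposition 1(a) gives $d'(v;w)\le h(w)$. So each row of $W$ has norm at most $\max_{\xi\in K}\|\xi-G(V)\|$. This is at most $2$ when $V$ is $\varepsilon$-exact.

Inverting the rotations of Algorithm 1 gives $r_a=Vy_a$, with $y_a$ as in Lemma 3 for the identity permutation. Differentiating them gives

$$
\partial_av_a=r_{a-1},\qquad\partial_av_j=-(y_{a-1})_j\,v_a\quad(j\ne a).
$$

Differentiating the identity $\langle G,v_j\rangle=d(v_j)$ now yields

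$$
\langle\partial_aG,v_a\rangle=(Wy_{a-1})_a,\qquad\langle\partial_aG,v_j\rangle=-W_{ja}(y_{a-1})_j\quad(j\ne a).
$$

Hence $\|\partial_a\Gamma\|=N_a$, again for the identity permutation.

Permuting the last $m$ columns of $V$ preserves its law and preserves $\varepsilon$-exactness. It permutes the rows and columns of $W$ simultaneously. We may therefore replace the identity by a uniform permutation, and apply Lemma 3 conditionally on $V$. Averaging Lemma 2 over $Q$, we obtain

$$
2^{-n}\Big(\frac\varepsilon{10\sqrt n}\Big)^m\le(2\pi)^m\Big(\frac C{\sqrt n}\Big)^m\Pr(V\text{ is }\varepsilon\text{-exact}).
$$

The powers of $\sqrt n$ cancel, and $2^{-n}\ge8^{-m}$. ∎

### 4.2 Upper Bound on the Probability

The examples are a maximum of three linear functions and a shifted absolute value. We randomize the example slightly so that the central differences become independent. We then tensorize a small ball estimate, as in Rudelson and Vershynin (2008).

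*Proof of Theorem 3(b).* We may assume $\varepsilon\le1/100$. Take $x=0$, and rescale so that $\delta\in\{0,1\}$. Define a convex function $\chi$ on $\mathbb R^s$, with odd part $\psi$, and a finite set $\mathcal M$, as follows.

- If $s=2$, let $\chi$ be the support function of an equilateral triangle $T$ of side one, centered at the origin. Let $\mathcal M$ be the set of its edge midpoints. At each $z$, we have $\psi(z)=\langle\mu,z\rangle$ for some $\mu\in\mathcal M$. For a fixed $\mu\in\mathcal M$, in coordinates $(z',z'')$ parallel and perpendicular to its edge,
$$|\psi(z)-\langle\mu,z\rangle|=\tfrac14\big(\sqrt3|z''|-|z'|\big)_+ .$$
- If $s=1$, let $\chi(z)=|z+\frac12|$, $T=[-1,1]$ and $\mathcal M=\{1\}$. Then $\psi(z)$ is $z$ clipped to $[-\frac12,\frac12]$, and $|\psi(z)-z|=(|z|-\frac12)_+$.

Let $\bar y$ denote the first $s$ coordinates of $y$. For a positive definite $s\times s$ matrix $B$, put

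$$
f_B(y)=n^{-1/2}\chi(\sqrt n\,B\bar y).
$$

For this function, $K\subset\{(Bp,0):p\in T\}$.

Draw $B$ independently of $V$, with the law of $(Z^\top Z/n)^{1/2}$ for a standard Gaussian $n\times s$ matrix $Z$. By the polar decomposition of $Z$, the vectors $z_i=\sqrt nB\bar v_i$ are independent standard Gaussians, and $\frac1n\sum_iz_iz_i^\top=B^2$. Moreover,

$$
\|G(V)-(Bp,0)\|=F(p):=\Big(\frac1n\sum_i\big(\psi(z_i)-\langle p,z_i\rangle\big)^2\Big)^{1/2}.
$$

Let $\mathcal E$ be the event that the eigenvalues of $B$ lie in $[0.9,1.1]$. Its probability is positive for each $n$ and tends to one, so $\Pr(\mathcal E)\ge c$. On $\mathcal E$, we have $\operatorname{diam}K\le3$, and $F$ is $1.1$-Lipschitz. The formulas for $\psi$ and the triangle inequality also give $F\ge0.11$ on $\mathcal M$.

Fix an $\varepsilon$-net of $T$ with at most $C\varepsilon^{-s}$ points. If $\mathcal E$ holds and $V$ is $\varepsilon$-exact for $f_B$, then some net point $p$ has $F(p)\le5\varepsilon$. This point is necessarily at distance at least $0.05$ from $\mathcal M$.

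Fix any $p$ at such a distance, and let $Y=\psi(z)-\langle p,z\rangle$ with $z$ standard Gaussian. We claim that $\Pr(|Y|\le t)\le Ct$ for all $t>0$.

- If $s=2$, then $Y$ always equals one of the three Gaussians $\langle\mu-p,z\rangle$. Each has standard deviation at least $0.05$.
- If $s=1$ and $|z|\le\frac12$, then $Y=(1-p)z$, and the same reasoning applies. If $|z|>\frac12$, then $|Y|=\big|\frac12-p|z|\big|$. For $t\le\frac14$, the event $|Y|\le t$ then confines $\log|z|$, which has a bounded density, to an interval of length at most $Ct$.

It follows that $\mathbb Ee^{-Y^2/\varepsilon^2}\le C\varepsilon$. By independence and Markov's inequality,

$$
\Pr(F(p)\le5\varepsilon)\le e^{25n}(C\varepsilon)^n .
$$

A union bound over the net gives

$$
\Pr(V\text{ is }\varepsilon\text{-exact for }f_B\mid\mathcal E)\le C^n\varepsilon^{n-s}.
$$

Some fixed $B$ satisfies the same bound. Since $n\le3m$, this proves the first claim. Letting $\varepsilon\to0$ in the last display proves the second claim for almost every $B$ in $\mathcal E$. ∎

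The same examples show that the sweep in Theorem 1 cannot be shortened.

**Corollary 1.** Suppose that $\mathcal V\subset O(n)$ contains an exact frame at $x=0$ for every convex function. Then, for $0<\varepsilon\le1$, every $\varepsilon$-net of $\mathcal V$ in the Frobenius norm has at least $(C\varepsilon)^{-m}$ elements. In particular, $\mathcal V$ is not a Lipschitz image of a cube of dimension less than $m$.

*Proof.* Take $f$ from Theorem 3(b), and a uniform $R\in O(n)$. By Proposition 1(d), the net always contains an $\varepsilon$-exact frame for $f\circ R$. A fixed frame $V$ is $\varepsilon$-exact for $f\circ R$ exactly when $RV$ is $\varepsilon$-exact for $f$. This has probability at most $(C\varepsilon)^m$, and a union bound finishes the proof. ∎

## 5 Discussions and Conclusion

### 5.1 Implications for Other Estimators

The proof of Theorem 1(a) uses only Proposition 1. That proposition remains true when $d$ is restricted to a subspace and $K$ is projected onto it. So every $k$-dimensional subspace has an orthonormal basis for which the $k$-direction estimator of Feng and Wang equals $n/k$ times the projection of a subgradient.

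**Remark 1.** Their Hessian estimator has a related property, which follows from the classical argument behind Rattray's theorem. Take $k=n$ and use the same frame in both of its arguments. The part of the estimate that is off-diagonal in this frame is a section of a bundle of rank $\binom n2$ over the frames modulo signs and order. For a quadratic with simple spectrum, its only zero is the eigenbasis, and this zero is nondegenerate. By Proposition 2, every continuous $f$ has a frame in which the estimate is diagonal. Its diagonal entries are second differences, so for convex $f$ this estimate is positive semidefinite.

### 5.2 Conclusion

Central differences return an exact subgradient along some orthonormal frame in every dimension. We determined how many parameters are needed to reach such a frame, how many functions can share one, and how likely Stiefel sampling is to come close.

The existence proofs rest on parity and give no efficient search procedure. Theorem 3(b) shows that repeated sampling is not one. We leave open whether nearly exact frames of convex functions can be found with polynomially many evaluations. We also do not know whether every convex body contains the center of a circumscribed *cube*.

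## References

Blagojević, P. V. M. and Karasev, R. (2012). Extensions of theorems of Rattray and Makeev. *Topol. Methods Nonlinear Anal.* 40.

Bobkov, S. G. and Götze, F. (2025). On subgradients of convex functions and Orlicz pseudo-norms for vector-valued functions. arXiv:2512.00184.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Federer, H. and Fleming, W. H. (1960). Normal and integral currents. *Ann. of Math.* 72.

Feng, Y. and Wang, T. (2023). Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds. *Information and Inference* 12. arXiv:2205.14737.

Flaxman, A., Kalai, A. T. and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13.

Kakutani, S. (1942). A proof that there exists a circumscribing cube around any bounded closed convex set in $R^3$. *Ann. of Math.* 43.

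Khan, K. A. and Yuan, Y. (2020). Constructing a subgradient from directional derivatives for functions of two variables. arXiv:2001.10670.

Lin, T., Zheng, Z. and Jordan, M. I. (2022). Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*.

Rando, M., Molinari, C., Rosasco, L. and Villa, S. (2023). An optimal structured zeroth-order algorithm for non-smooth optimization. *NeurIPS*.

Rattray, B. A. (1954). An antipodal-point, orthogonal-point theorem. *Ann. of Math.* 60.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.

Yamabe, H. and Yujobô, Z. (1950). On the continuous function defined on a sphere. *Osaka Math. J.* 2.

## A Proofs

### A.1 Proof of Proposition 1

We use two facts from Clarke (1983, Chapter 2).

- The support function of $\partial f(x)$ is $u\mapsto\limsup_{y\to x,\,t\downarrow0}(f(y+tu)-f(y))/t$.
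- Lebourg's mean value theorem: $f(y)-f(z)=\langle\xi,y-z\rangle$ for some Clarke subgradient $\xi$ at a point of the segment $[y,z]$.

*Parts (a) and (b) for $\delta>0$.* The second fact gives $f(y)-f(z)\le h(y-z)$ on the closed ball of radius $\delta$ about $x$. Apply this to the pairs $(x+\delta v,x+\delta w)$ and $(x-\delta w,x-\delta v)$, and add. This proves (a) for all $v,w$ in the unit ball. Taking $w=0$ and $v=\pm v_i$ proves (b).

*Parts (a) and (b) for $\delta=0$.* The first fact gives $f'(x;v)-f'(x;w)\le h(v-w)$. Apply this to $(v,w)$ and $(-w,-v)$, and add. This proves (a) for all $v,w\in\mathbb R^n$. Also, $d(tv)=t\,d(v)$ for every real $t$. So for $u=\alpha v_i+\beta v_j$,

$$
\langle G(V),u\rangle=d(\alpha v_i)-d(-\beta v_j)\le h(u).
$$

*Part (c).* Let $u=\operatorname{res}(G(V))$. By (2) and (b), $\|u\|^2\le\langle G(V),u\rangle-h(u)\le0$.

*Part (d).* Let $\xi=G(V)\in K$. Since $d(v_i)=\langle\xi,v_i\rangle$, part (a) gives

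$$
|d(v_i')-\langle\xi,v_i'\rangle|=|d(v_i')-d(v_i)-\langle\xi,v_i'-v_i\rangle|\le\operatorname{diam}K\,\|v_i'-v_i\|.
$$

Summing the squares gives $\|G(V')-\xi\|\le\varepsilon\operatorname{diam}K$. ∎

### A.2 Proof of Proposition 2

A continuous section without zeros can be approximated by a smooth section without zeros. Join the latter to the given smooth section by a homotopy transverse to the zero section. The zeros of this homotopy form a compact one-dimensional manifold with exactly one boundary point, which is impossible. ∎
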